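\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[page]{appendix}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}

\title{Fast Computation of Near-Optimal Strategies\\ for a Search Game in Discrete Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
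\noindent
A hider picks one of $n$ locations. Each look in location $i$ costs a searcher $t_i$ time units and succeeds with probability $\al_i\in(0,1)$ if the hider is there. The payoff is the expected time to detection. Clarkson and Lin gave an algorithm that finds strategies for the two players whose guarantees are within a factor $1+\eps$ of each other. They proved that it terminates, but gave no bound on its running time. For $b$-bit rational data, we find such strategies deterministically in time
\[
\Big(\min\Big\{n^2,\ \sum_{i=1}^n\min\{\al_i^{-1},\eps^{-1/2}\}\Big\}\Big)^{1+o(1)}\big(b+\log(n/\eps)\big)^{O(1)}.
\]
This bound is polynomial in the input length and in $\log(1/\eps)$. It is almost linear in $n$ when either the detection probabilities or $\eps$ are bounded away from zero.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns a zero-sum game $G$ that goes back to \citet{Bram}. A hider picks one of $n\ge2$ boxes and stays there, and a searcher then opens boxes one after another. Opening box $i$ costs $t_i>0$ time units. If the hider is inside, they are found with probability $\al_i\in(0,1)$, independently of earlier attempts. The payoff to the hider is the expected time until detection. A mixed hiding strategy is a probability vector, whereas even a pure search strategy is an infinite sequence of boxes.

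Against a known hiding strategy, the searcher should always open a box with the greatest current chance of detection per unit time, a rule due to Blackwell \citep[see][]{Matula}. The resulting sequences are called Gittins search sequences. \citet{CLG} prove that both players have optimal strategies and that the searcher needs to mix at most $n$ such sequences. Explicit solutions are available in special cases, including equal detection probabilities and certain two-box games \citep{RG,Ruckle,BLL}; see the review by \citet{Lid}.

For general data, the strongest computational result we know in the literature is that of \citet{CL}. Their algorithm repeatedly solves a finite subgame and adds the searcher's best response to it. Their main theorem says that, for each $\eps>0$, it eventually stops with strategies whose guarantees are within a factor $1+\eps$. The proof uses compactness and does not bound the number of iterations.

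Two costs arise in that algorithm however few iterations it takes. Its first subgame already contains $n^2$ payoffs. Also, the payoff against box $i$ is found by summing on the order of $1/\al_i$ terms of a series, which can be exponential in the number of digits of $\al_i$. The second cost remains if the outer loop is replaced by the ellipsoid method, which \citet{HLP} use for finite games.

This paper gives an algorithm with the same guarantee and an explicit running time. Suppose that the data are rational, with numerators and denominators at most $2^b$, and write
\begin{equation}\label{eq:BS}
B\equiv b+\lceil\log_2(n/\eps)\rceil,\qquad S\equiv\sum_{i=1}^n\min\{\al_i^{-1},\eps^{-1/2}\}.
\end{equation}
The algorithm has two versions (Theorem~\ref{thm:main}). The first takes time $n^{2+o(1)}B^{O(1)}$, even for exponentially small $\al_i$ and $\eps$, and returns a mixture of at most $n$ search sequences. The second takes time $S^{1+o(1)}B^{O(1)}$ and returns a rule for drawing a search sequence at random. If either $\min_i\al_i$ or $\eps$ is at least $n^{-o(1)}$, the second bound is $n^{1+o(1)}B^{O(1)}$. The exponent of $n$ is then best possible, since the hiding strategy alone has $n$ entries.

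Both versions reduce $G$ to minimum-cost flow, which can be solved in almost-linear time \citep{Chen,Brand}. The reduction passes through flows with gains, also called generalized flows. These have been attacked with ordinary flows since \citet{GPT}, and \citet{JKLS} solve them to high accuracy in nearly linear time on moderately dense graphs. Concave gains are treated by \citet{Vegh} and in a recent preprint \citep{TwoSparse}. A fast generalized flow solver does not by itself give our bounds. The direct formulation of $G$ has an arc for each pair of searches of different boxes, so even after truncation it has at least of order $\sum_{i<j}1/(\al_i\al_j)$ arcs. Our contribution is two ways to compress this network while still recovering a strategy that the searcher can play.

The second version also draws on single-machine scheduling. It uses the polyhedron of \citet{Quey} and the random conversion of preemptive schedules into orderings found in \citet{GQSSW}. The plan of repeatedly approximating a polytope around the current point by a flow network is that of \citet{AKMSV}. Their networks have size quadratic in the support of each submodular summand. Here we build one of nearly linear size for the scheduling polyhedron. Other borrowed ideas are credited where they appear.

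Section~\ref{sec:prelim} fixes notation and states the tools. Section~\ref{sec:alg} presents the algorithm and proves the main theorem. Section~\ref{sec:conc} lists open questions. Two subroutines are analyzed in the appendices.

\section{Preliminaries}\label{sec:prelim}
Write $u(i,\xi)$ for the expected time to detection when the hider is in box $i$ and the searcher follows the sequence $\xi$. Extend $u$ linearly to mixed hiding strategies $\bp$ and finite mixtures $\theta$ of search sequences. The guarantees of the two players are
\[
u(\bp)\equiv\inf_\xi u(\bp,\xi),\qquad \bar u(\theta)\equiv\max_i u(i,\theta),
\]
and the value $v^*$ of $G$ satisfies $u(\bp)\le v^*\le\bar u(\theta)$. We call $(\bp,\theta)$ an \emph{$\eps$-optimal pair} if $\bar u(\theta)\le(1+\eps)u(\bp)$. All our hiding strategies have full support, so we need only consider sequences that visit every box infinitely often.

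Put $r_i\equiv1-\al_i$ and $\lambda_i\equiv-\ln r_i$. Label the successive searches of box $i$ by $(i,0),(i,1),\ldots$, and let $C_{ik}$ be the time at which $\xi$ completes $(i,k)$, with $C_{i,-1}=0$. Then
\begin{equation}\label{eq:payoff}
u(i,\xi)=\sum_{k\ge0}\al_ir_i^kC_{ik}=\sum_{k\ge0}r_i^k(C_{ik}-C_{i,k-1}).
\end{equation}

Running times refer to a random-access machine on which arithmetic costs a polynomial in the length of the operands. All implied constants in the main theorem are absolute. We call a real number \emph{accessible} if it can be computed to within $2^{-g}$ in time polynomial in $B+g$.

We normalize the input as follows. Replace $\eps$ by the largest power of $1/4$ that is at most $\eps/16$. With this new $\eps$, replace each $t_i$ by $\lceil2^bt_i/\eps\rceil$. Apart from the common scale $2^b/\eps$, this multiplies each payoff by a factor in $[1,1+\eps]$. Since $(1+\eps)(1+6\eps)\le1+16\eps$, it suffices to find a $6\eps$-optimal pair in the normalized game. From now on, therefore, $\eps\le1/16$, the $t_i$ are positive integers of size $2^{O(B)}$, and every payoff is at least $1$. The sequence $\xi^\circ$ that cycles through the boxes satisfies
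\[
\bar u(\xi^\circ)\le V\equiv\Big\lceil\sum_jt_j\Big/\min_i\al_i\Big\rceil=2^{O(B)}.
\]

Our starting point is the pairwise form of the payoff that underlies the usual interchange argument.

\begin{lemma}\label{lem:pairs}
For every search sequence $\xi$,
\begin{equation}\label{eq:pairs}
u(i,\xi)=\frac{t_i}{\al_i}+\sum_{j\ne i}\sum_{k,l\ge0}t_j\al_ir_i^k\,\mathbf 1\{(j,l)\text{ precedes }(i,k)\}.
\end{equation}
Hence, for every positive vector $\bp$,
\begin{equation}\label{eq:pairsmin}
\sum_ip_iu(i,\xi)\ge\sum_i\frac{p_it_i}{\al_i}+\sum_{i<j}\sum_{k,l\ge0}\min\{p_it_j\al_ir_i^k,\ p_jt_i\al_jr_j^l\}.
\end{equation}
\end{lemma}
\begin{proof}
The time $C_{ik}$ is $(k+1)t_i$ plus the duration of the earlier searches of other boxes, so \eqref{eq:payoff} gives \eqref{eq:pairs}. Of any two searches, one precedes the other, which gives \eqref{eq:pairsmin}.
\end{proof}

We will smooth the minima in \eqref{eq:pairsmin}. For $\eta\in(0,1]$ and $X,Y>0$, define
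\[
\mu(X,Y)\equiv\int_0^1\min\{X,Ye^{-\eta z}\}\,dz\ \le\ \min\{X,Y\}.
\]
This function is concave and positively homogeneous of degree one. Writing $\clip{x}\equiv\min\{1,\max\{0,x\}\}$ and $x=\eta^{-1}\ln(Y/X)$, we have
\begin{equation}\label{eq:mu}
\frac{\partial\mu}{\partial X}=\clip x,\qquad
\frac{\partial\mu}{\partial Y}=\omega(x)\equiv\int_{\clip x}^1e^{-\eta z}\,dz\ \ge\ e^{-\eta}(1-\clip x).
\end{equation}
Both derivatives are $1$-Lipschitz in $x$.

\begin{definition}\label{def:reg}
Let $E$ be a finite multiset of ordered pairs of distinct elements of $\{1,\ldots,N\}$. A \emph{pairwise function} is a function
\[
F(\bp)=\sum_{i=1}^Nc_ip_i+\sum_{e=(i,j)\in E}\phi_e(p_i,p_j),\qquad \bp\in(0,\infty)^N,
\]
in which each $\phi_e$ is concave, continuously differentiable and positively homogeneous of degree one. The partial derivatives of $\phi_e$ are then functions of $\ln(p_i/p_j)$. We call $F$ \emph{regular} if the following hold.
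\begin{enumerate}[label=(\roman*)]
\item The numbers $N$, $|E|$ and $|c_i|$ are at most $2^{O(B)}$. So are the absolute values of the partial derivatives of $\phi_e$ at $(1,1)$, and their Lipschitz constants in $\ln(p_i/p_j)$.
\item The $c_i$ are accessible, and so are the partial derivatives of $\phi_e$ at rational points with $O(B)$ bits.
\end{enumerate}
\end{definition}

The next proposition is the only place where flows are computed. It is a feasibility test for concave generalized flows, in the dual form that we need. Appendix~\ref{app:flow} gives a complete proof.

\begin{proposition}\label{prop:alt}
Let $F$ be a regular pairwise function, and let $2^{-O(B)}\le\delta\le1$. In deterministic time $(N+|E|)^{1+o(1)}B^{O(1)}$, one can compute a positive vector $\bp$ with $O(B)$-bit entries and name one of the following statements that it satisfies:
\begin{enumerate}[label=(\alph*)]
\item $F(\bp)>0$;
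\item $\partial F(\bp)/\partial p_i\le\delta$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:linear}
For $f\in[0,1]^E$ and $i=1,\ldots,N$, let
\[
\Lambda_i(f)=c_i+\sum_{e=(i,j)\in E}\beta_ef_e+\sum_{e=(j,i)\in E}\gamma_e(1-f_e).
\]
Suppose that the coefficients are accessible, that $\beta_e,\gamma_e\ge2^{-B^{O(1)}}$, that $0<\delta\le1$, and that $N$, $|E|$, $|c_i|$, $\beta_e$, $\gamma_e$ and $1/\delta$ are at most $2^{O(B)}$. In time $(N+|E|)^{1+o(1)}B^{O(1)}$, one can find either a positive $\bp$ with $\sum_ip_i\Lambda_i(f)>0$ for all $f$, or an $f$ with $\Lambda_i(f)\le\delta$ for all $i$. The output has $O(B)$-bit entries.
\end{lemma}
\begin{proof}
Choose $\eta=2^{-O(B)}$ with $\eta\sum_e\gamma_e\le\delta/3$. Apply Proposition~\ref{prop:alt} with tolerance $\delta/3$ and $\phi_e=\mu(\beta_ep_i,\gamma_ep_j)$; regularity follows from \eqref{eq:mu}. In case (a), we have $\sum_ip_i\Lambda_i(f)\ge F(\bp)>0$ for every $f$. In case (b), put $f_e=\clip{\eta^{-1}\ln(\gamma_ep_j/(\beta_ep_i))}$. By \eqref{eq:mu},
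\[
\Lambda_i(f)\le\partial F(\bp)/\partial p_i+\eta\sum_e\gamma_e\le2\delta/3.
\]
Rounding $f$ to $O(B)$ bits adds at most $\delta/3$.
\end{proof}

\section{Computing Near-Optimal Strategies}\label{sec:alg}
The algorithm bisects on the value of the game. A \emph{test} at $v\in[0,V]$ is a procedure that returns either
\begin{equation}\label{eq:test}
\text{a hiding strategy with }u(\bp)\ge e^{-2\eps}v,\qquad\text{or a search strategy with }\bar u(\theta)\le v+\eps.
\end{equation}
We construct the \emph{pair test} in Section~\ref{sec:pair} and the \emph{timetable test} in Section~\ref{sec:time}.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Normalize the input as in Section~\ref{sec:prelim}, and select one of the two tests.
\item Set $L=0$ and $U=V$. Let $\bp$ be uniform and let $\theta=\xi^\circ$.
\item While $U-L>\eps$, run the test at $v=(L+U)/2$. If it returns a hiding strategy, store this as $\bp$ and set $L=v$. Otherwise store the search strategy as $\theta$ and set $U=v$.
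\item Output $\bp$ and $\theta$.
\end{enumerate}
\end{algorithm}

\subsection{Rationale of Algorithm~\ref{alg}}
By \eqref{eq:pairs}, each pair of searches imposes a delay on one of two boxes. The searcher must share out these delays so that no box has a total above $v$. The hiding probabilities are the multipliers that certify when this is impossible. The difficulty is the number of pairs.

The pair test merges all pairs of searches of boxes $i$ and $j$ into one function of $(p_i,p_j)$, whose derivatives can be evaluated by a form of Euclid's algorithm. It must then turn $\binom n2$ separate trade-offs into a single search strategy. After a small change to the detection probabilities, one shared random number realizes all these trade-offs at once, to the accuracy we need.

The timetable test keeps a schedule in which searches may be interrupted, and improves it in rounds. Searches trade delay through \emph{hubs}, which are intervals of time lying between them. Nearly linearly many connections to hubs suffice to move a fraction $1/O(B)$ of the way towards any other schedule. The excess over $v$ therefore falls geometrically.

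\subsection{The Running Time of Algorithm~\ref{alg}}
\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$. Let $t_i>0$ and $\al_i\in(0,1)$, $i=1,\ldots,n$, be rationals with numerators and denominators at most $2^b$, and define $B$ and $S$ by \eqref{eq:BS}. Algorithm~\ref{alg} is deterministic and returns an $\eps$-optimal pair $(\bp,\theta)$.
\begin{enumerate}[label=(\roman*)]
\item With the pair test, it takes time $n^{2+o(1)}B^{O(1)}$. The strategy $\theta$ is an explicit mixture of at most $n$ sequences, each specified by $2n$ integers with $O(B)$ bits.
\item With the timetable test, it takes time $S^{1+o(1)}B^{O(1)}$. The strategy $\theta$ is a finite mixture described by a table of size $SB^{O(1)}$, from which a sequence is obtained by $O(SB)$ independent uniform draws and one sort.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $O(B)$ tests, each at a number $v$ with $O(B)$ bits. In the normalized game, $u(\bp)\ge e^{-2\eps}L$ and $\bar u(\theta)\le U+\eps$ hold throughout. Since $u(\bp)\ge1$, at termination
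\[
\bar u(\theta)\le L+2\eps\le e^{2\eps}u(\bp)+2\eps\le(1+6\eps)u(\bp),
\]
which is what the normalization requires. The running times and the forms of $\theta$ come from Propositions~\ref{prop:pair} and~\ref{prop:time} below.
\end{proof}

\subsection{The Pair Test}\label{sec:pair}
We first move to a nearby game in which all overlook probabilities are powers of one number. Such games are called cyclic by \citet{CL}, and their use as approximations is suggested by \citet{BLL}. For a small $\eta\in(0,1]$, choose positive integers $d_i$ with $\lambda_i\le\eta d_i\le\lambda_i+2\eta$. Let $G'$ be the game with overlook probabilities $\rho_i\equiv e^{-\eta d_i}$, detection probabilities $\al_i'\equiv1-\rho_i$ and payoff $u'$. Then $\al_i\le\al_i'\le\al_i+2\eta$, and the second form of \eqref{eq:payoff} shows that $u'\le u$.

For $\sigma\in\mathbb Z^n$, give the search $(i,k)$ the \emph{key} $\sigma_i+kd_i$. Let $\xi(\sigma)$ perform the searches in increasing order of key, with ties going to the box with the smaller label. This is a Gittins search sequence in $G'$ against the hiding strategy proportional to $t_ie^{-\eta\sigma_i}/\al_i'$.

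\begin{lemma}\label{lem:perturb}
There is an $\eta=2^{-O(B)}$ such that $(e^\eta-1)(V+1)\le\eps/4$ and $u(i,\xi(\sigma))\le u'(i,\xi(\sigma))+\eps/4$ for all $i$ and $\sigma$.
\end{lemma}
\begin{proof}
Between successive searches of box $i$, the sequence $\xi(\sigma)$ searches box $j$ at most $d_i/d_j+1\le(\lambda_i+2)/\lambda_j+1$ times. Since $2^{-b}\le\lambda_j\le b$, we get $C_{ik}-C_{i,k-1}\le\Gamma$ for $k\ge1$, where $\Gamma=2^{O(B)}$ does not depend on $\eta$. By \eqref{eq:payoff},
\[
u(i,\xi(\sigma))-u'(i,\xi(\sigma))\le\Gamma\sum_{k\ge1}(r_i^k-\rho_i^k)=\Gamma\Big(\frac1{\al_i}-\frac1{\al_i'}\Big)\le\frac{2\eta\Gamma}{\al_i^2}.
\]
Take $\eta=2^{-cB}$ for a sufficiently large integer constant $c$.
\end{proof}

Fix this $\eta$. For $\bs\in\mathbb R^n$, let $\theta(\bs)$ be the strategy that draws one number $z$ uniformly from $[0,1)$ and plays $\xi(\sigma)$ with $\sigma_i=\lfloor s_i+z\rfloor$. Rounding with a shared threshold is a standard device \citep{BTV}.

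\begin{lemma}\label{lem:shift}
The strategy $\theta(\bs)$ mixes at most $n$ sequences. For $i<j$, it performs $(j,l)$ before $(i,k)$ with probability $\clip{x_{kl}}$, where $x_{kl}\equiv s_i-s_j+kd_i-ld_j$.
\end{lemma}
\begin{proof}
As $z$ increases, each $\sigma_i$ jumps at most once, so $\sigma$ takes at most $n+1$ values. If it takes $n+1$, then the first and last differ by $(1,\ldots,1)$ and give the same sequence.

The search $(j,l)$ comes first exactly when the integer $\sigma_i-\sigma_j+kd_i-ld_j$ is at least $1$. This integer differs from $x_{kl}$ by less than $1$ and has mean $x_{kl}$. The required probability is therefore $\clip{x_{kl}}$.
\end{proof}

\begin{proposition}\label{prop:pair}
A test can be carried out in time $n^{2+o(1)}B^{O(1)}$, in such a way that any search strategy returned is $\theta(\bs)$ for a vector $\bs$ with $O(B)$-bit entries.
\end{proposition}
\begin{proof}
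Define
\[
F(\bp)=\sum_i\Big(\frac{t_i}{\al_i'}-v\Big)p_i+\sum_{i<j}\phi_{ij}(p_i,p_j),\qquad
\phi_{ij}=\sum_{k,l\ge0}\mu\big(p_it_j\al_i'\rho_i^k,\ p_jt_i\al_j'\rho_j^l\big).
\]
The series converges because $\mu(X,Y)\le\sqrt{XY}$. Associate with $\bp$ the vector $\bs$ given by $s_i=-\eta^{-1}\ln(p_i\al_i'/t_i)$. In the term indexed by $(k,l)$ we then have $\eta^{-1}\ln(Y/X)=x_{kl}$, so
\begin{equation}\label{eq:derivs}
\frac{\partial\phi_{ij}}{\partial p_i}=t_j\al_i'\sum_{k,l}\rho_i^k\clip{x_{kl}},\qquad
\frac{\partial\phi_{ij}}{\partial p_j}=t_i\al_j'\sum_{k,l}\rho_j^l\,\omega(x_{kl}).
\end{equation}
Termwise differentiation is valid because these series converge locally uniformly. Indeed, the number of nonzero terms with a given $k$ in the first series grows at most linearly in $k$, and likewise for $l$ in the second. Comparing \eqref{eq:derivs} with \eqref{eq:pairs}, and using Lemma~\ref{lem:shift} and \eqref{eq:mu}, we obtain
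\begin{equation}\label{eq:key}
e^{-\eta}u'(i,\theta(\bs))\le v+\partial F(\bp)/\partial p_i,\qquad i=1,\ldots,n.
\end{equation}

Next we check that $F$ is regular. For an integer $c$, let
\begin{equation}\label{eq:Z}
Z_{ij}(c)\equiv\sum_{k,l\ge0}\rho_i^k\,\mathbf 1\{c+kd_i-ld_j\ge1\}.
\end{equation}
If $s_i-s_j=c+y$ with $0\le y<1$, then \eqref{eq:derivs} becomes
\begin{align*}
\partial\phi_{ij}/\partial p_i&=t_j\al_i'\big[(1-y)Z_{ij}(c)+yZ_{ij}(c+1)\big],\\
\partial\phi_{ij}/\partial p_j&=t_i\al_j'\big[(\omega(0)-\omega(y))Z_{ji}(-c)+\omega(y)Z_{ji}(1-c)\big].
\end{align*}
For each $k$, at most one $l$ satisfies $c+kd_i-ld_j=0$. Hence $0\le Z_{ij}(c+1)-Z_{ij}(c)\le1/\al_i'$, and both derivatives are Lipschitz in $\ln(p_i/p_j)$ with constant $\max\{t_i,t_j\}/\eta$. Also $Z_{ij}(c)\le\sum_k\rho_i^k(|c|+kd_i)$, so both are at most $2^{O(B)}$ at $(1,1)$. To evaluate them, approximate $s_i-s_j$ by a rational number, which the Lipschitz bound permits, and use Lemma~\ref{lem:euclid} in Appendix~\ref{app:euclid}.

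Now apply Proposition~\ref{prop:alt} with $\delta=\eps/4$. In case (a), rescale $\bp$ to sum to $1$, which preserves $F(\bp)>0$. Inequality \eqref{eq:pairsmin} for $G'$ gives $u(\bp)\ge u'(\bp)\ge v+F(\bp)>v$.

In case (b), \eqref{eq:key} and Lemma~\ref{lem:perturb} give $u'(i,\theta(\bs))\le e^\eta(v+\eps/4)\le v+\eps/2$ for every $i$. By Lemma~\ref{lem:shift} and the bound on the increments of $Z_{ij}$, the contribution of box $j$ to $u'(i,\theta(\bs))$ is $t_j$-Lipschitz in $s_i-s_j$. Rounding $\bs$ to $O(B)$ bits therefore costs at most $\eps/4$. Returning from $G'$ to $G$ costs at most another $\eps/4$, so $\bar u(\theta(\bs))\le v+\eps$.
\end{proof}

\subsection{The Timetable Test}\label{sec:time}
We first reduce the number of searches to be ordered. Group the successive searches of box $i$ into \emph{batches} of $q_i\equiv\lceil\sqrt\eps/\al_i\rceil$. A hider in box $i$ is found in batch $j=0,1,\ldots$ with probability $w_{ij}\equiv r_i^{jq_i}(1-r_i^{q_i})$. Let $\bar C_{ij}$ be the average completion time of the searches in that batch, and put
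\[
\tilde u(i,\xi)\equiv\sum_{j\ge0}w_{ij}\bar C_{ij}.
\]

\begin{lemma}\label{lem:batch}
For all $i$ and $\xi$, we have $u(i,\xi)\le\tilde u(i,\xi)\le e^{2\eps}u(i,\xi)$.
\end{lemma}
\begin{proof}
If $q_i=1$, then $\tilde u=u$. Otherwise $\al_i<\sqrt\eps\le1/2$, so $D\equiv q_i\lambda_i\le2q_i\al_i\le4\sqrt\eps$. Let $R(k)$ be the linear interpolation of $r_i^k$ between multiples of $q_i$. Then $R(k)-R(k+1)=w_{ij}/q_i$ for $k$ in batch $j$, and hence $\tilde u(i,\xi)=\sum_kR(k)(C_{ik}-C_{i,k-1})$. For $k=(j+y)q_i$ with $0\le y<1$,
\[
R(k)/r_i^k=(1-y)e^{yD}+ye^{-(1-y)D}.
\]
This is the expectation of $e^X$ for a mean-zero variable $X$ confined to an interval of length $D$. It is at least $1$ by Jensen's inequality, and at most $e^{D^2/8}\le e^{2\eps}$ by the lemma of \citet{Hoeff}. Now compare with \eqref{eq:payoff}.
\end{proof}

Call the first $K_i\equiv\lceil c_0B/(q_i\al_i)\rceil$ batches of box $i$ its \emph{jobs}, where $c_0$ is a constant. Since $q_i\al_i\ge\max\{\al_i,\sqrt\eps\}$, the number of jobs is $m=O(SB)$. Their total duration is $T=\sum_iK_iq_it_i\le c_02^{O(B)}$. We can therefore fix $c_0$ so large that
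\begin{equation}\label{eq:tail}
r_i^{K_iq_i}(T+2V)\le e^{-c_0B}(T+2V)\le\eps/4.
\end{equation}

Divide $[0,T]$ into $H=T/h$ \emph{slots} of length $h$, numbered $1,\ldots,H$, and put $\kappa\equiv4(\lfloor\log_2H\rfloor+1)$. We take $h=2^{-O(B)}$ to be a power of $1/2$ so small that
\begin{equation}\label{eq:h}
3\kappa hT\le\eps/4.
\end{equation}
Then $\kappa=O(B)$. A job $a$ of box $i$ needs $\nu_a\equiv q_it_i/h$ slots, and we write $w_a$ for its probability $w_{ij}$.

\begin{definition}
A \emph{timetable} assigns the slots to jobs so that each job $a$ receives $\nu_a$ of them. A \emph{block} is a maximal run of consecutive slots assigned to one job. The \emph{position} of slot $x$ is $x-1/2$, and the \emph{vector} $\by$ of the timetable has $y_a$ equal to the sum of the positions of the slots of $a$. For any real vector $\by$ indexed by jobs, define
\[
\ell_i(\by)\equiv\sum_{a\text{ a job of box }i}w_a\Big(\frac{hy_a}{\nu_a}+\frac{t_i}2\Big).
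\]
\end{definition}

Timetables are stored as lists of blocks, never slot by slot. The function $\ell_i$ is affine and nondecreasing, and the weights $w_a$ in it sum to at most $1$.

\begin{lemma}\label{lem:table}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each sequence $\xi$, there is a timetable with $\ell_i(\by)\le e^{2\eps}u(i,\xi)$ for all $i$.
\item Given a timetable, let each job draw one of its slots uniformly and independently. Let $\theta$ perform the jobs without interruption in the order of the slots drawn, and then follow $\xi^\circ$. Then $u(i,\theta)\le\ell_i(\by)+\eps/4$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Delete from $\xi$ all searches that belong to no job. The others are not delayed, and they fill the slots. A search of box $i$ ends $t_i/2$ after its midpoint, so the searches of job $a$ now have average completion time $hy_a/\nu_a+t_i/2$. Hence $\ell_i(\by)\le\tilde u(i,\xi)$, and Lemma~\ref{lem:batch} applies.

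(ii) If job $a$ draws slot $x$, then its expected starting time is $h$ times the number of slots before $x$ that belong to other jobs. Averaging over $x$ gives $h(y_a/\nu_a-\nu_a/2)$. The average completion time of its searches is $h\nu_a/2+t_i/2$ later than its start, and so has expectation $hy_a/\nu_a+t_i/2$.

The jobs of one box may be drawn out of their natural order. They are identical strings of searches and $w_{ij}$ decreases in $j$, so relabeling them chronologically can only lower the weighted sum. Thus the first $K_i$ batches contribute at most $\ell_i(\by)$ to $\tilde u(i,\theta)$. The later batches contribute $r_i^{K_iq_i}(T+\tilde u(i,\xi^\circ))$, which is at most $\eps/4$ by \eqref{eq:tail}. Finally, $u\le\tilde u$.
\end{proof}

For a set $A$ of jobs, write $y(A)=\sum_{a\in A}y_a$ and $\nu(A)=\sum_{a\in A}\nu_a$. In our coordinates, the polyhedron of \citet{Quey} is
\[
\mathcal P\equiv\{\by:\ y(A)\ge\nu(A)^2/2\text{ for all }A\}.
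\]
The next lemma turns any point of $\mathcal P$ into a timetable with few blocks. It is a discrete version of the shadow construction of \citet{BJ}.

\begin{lemma}\label{lem:round}
Given $\by\in\mathcal P$ with $O(B)$-bit entries, one can compute in time $mB^{O(1)}$ a timetable with at most $2m+1$ blocks whose vector $\by'$ satisfies $\ell_i(\by')\le\ell_i(\by)+hT$ for all $i$.
\end{lemma}
\begin{proof}
Assign the jobs one at a time. Let $g(k)$ be the sum of the positions of the first $k$ free slots. We maintain the invariant that $y(A)\ge g(\nu(A))$ for every set $A$ of unassigned jobs. Initially $g(k)=k^2/2$, so the invariant holds.

Take an unassigned job $a$. Consider the window of $\nu_a$ successive free slots that follows the first $o$ free slots. Its position sum $W(o)=g(o+\nu_a)-g(o)$ increases with $o$ in steps of at most $H$, and $W(0)\le y_a$ by the invariant. Give $a$ the first window with $W(o)\ge y_a$, or the last window if there is none. In either case $y_a'=W(o)\le y_a+H$.

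Let $A$ be a set of the remaining jobs. If $\nu(A)\le o$, then $g(\nu(A))$ is unchanged. Otherwise the chosen window was not the last, so $W(o)\ge y_a$. The new value of $g$ at $\nu(A)$ is then
\[
g(\nu(A)+\nu_a)-W(o)\le y(A\cup\{a\})-y_a=y(A).
\]
So the invariant persists. Since $\nu_a\ge1/h$, the total increase in $\ell_i$ is at most $h^2H=hT$.

Each window consists of all free slots in some interval, and every boundary between blocks is at an end of one of these $m$ intervals. Hence there are at most $2m$ boundaries. For the running time, keep the free intervals in a balanced search tree with their lengths and position sums, and find $o$ by bisection. Only $O(m)$ intervals are ever inserted or deleted.
\end{proof}

We now build the sparse network. Fix a timetable with vector $\by$ and at most $2m+1$ blocks. A \emph{dyadic interval} is a set of slots of the form $J=\{k2^j+1,\ldots,(k+1)2^j\}$. Let $J^-$ be the $2|J|$ slots just before $J$ and $J^+$ the $2|J|$ slots just after it, omitting any outside $\{1,\ldots,H\}$. Call $J$ a \emph{hub} if its \emph{span} $J^-\cup J\cup J^+$ is not contained in one block. Grouping pairs of slots in this way is in the spirit of the well-separated pairs of \citet{CK}.

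\begin{definition}
A \emph{move} $f$ consists of numbers $f^-_{Ja}$ and $f^+_{Ja}$, for each hub $J$ and job $a$, such that
\begin{gather}
0\le f^\pm_{Ja}\le\frac{2|J|}{\kappa}\cdot\#\{\text{slots of }a\text{ in }J^\pm\},\label{eq:cap}\\
\sum_a(f^+_{Ja}-f^-_{Ja})\le0\quad\text{for each hub }J.\label{eq:hub}
\end{gather}
Its outcome $\by(f)$ is given by $y_a(f)=y_a+\sum_J(f^-_{Ja}-f^+_{Ja})$.
\end{definition}

\begin{lemma}\label{lem:network}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There are $O(mB)$ hubs and $O(mB)$ variables with a nonzero bound in \eqref{eq:cap}. They can be listed, with their bounds, in time $mB^{O(1)}$.
\item Every move has $\by(f)\in\mathcal P$.
\item For every timetable, with vector $\by^*$ and any number of blocks, there is a move with
\[
\ell_i(\by(f))\le\ell_i(\by)+\big(\ell_i(\by^*)-\ell_i(\by)+h\big)/\kappa\quad\text{for all }i.
\]
\end{enumerate}
\end{lemma}
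\begin{proof}
(i) There are $\kappa/4$ possible lengths $|J|$. For each length, each of the at most $2m$ block boundaries lies inside at most five spans. A span containing $k\ge1$ boundaries meets at most $2k$ blocks. This gives the counts. The hubs are generated from the boundaries, and the blocks that they meet are found by binary search.

(ii) Take any numbers $z_{xx'}\in[0,1]$ for pairs of slots $x<x'$, and give slot $x$ the modified position
\[
x-\frac12+\sum_{x'>x}z_{xx'}-\sum_{x'<x}z_{x'x}=\frac12+\sum_{x'>x}z_{xx'}+\sum_{x'<x}(1-z_{x'x}).
\]
Every term on the right is nonnegative, and each pair of slots contributes a total of $1$ to its two members. The modified positions of any $k$ slots therefore sum to at least $k/2+\binom k2=k^2/2$. So their sums over the jobs form a point of $\mathcal P$.

As $\mathcal P$ is closed under increasing coordinates, we may lower the $f^-_{Ja}$ until \eqref{eq:hub} holds with equality. Spread $f^-_{Ja}$ evenly over the pairs formed by a slot of $a$ in $J^-$ and a slot of $J$. Spread $f^+_{Ja}$ evenly over the pairs formed by a slot of $J$ and a slot of $a$ in $J^+$. Let $z_{xx'}$ be the total that a pair receives.

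By \eqref{eq:cap}, a pair receives at most $2/\kappa$ from any one hub. It receives something only from hubs that contain one of its two slots, and there are at most $\kappa/2$ of these. Hence $z_{xx'}\le1$. Through hub $J$, each slot of $J$ gains $\sum_af^+_{Ja}/|J|$ and loses $\sum_af^-_{Ja}/|J|$, and these amounts cancel. The resulting point of $\mathcal P$ is therefore $\by(f)$.

(iii) Choose a permutation $\pi$ of the slots that maps the slots of each job in the current timetable onto its slots in the other timetable. Call $x<x'$ an inversion if $\pi(x)>\pi(x')$. Counting the slots that $\pi$ places before a given slot shows that
\[
y_a^*-y_a=\sum_{\text{inversions }x<x'}\big(\mathbf 1\{x\text{ belongs to }a\}-\mathbf 1\{x'\text{ belongs to }a\}\big).
\]
Discard the inversions within one job, which contribute nothing. Also discard those with $x'=x+1$, which together contribute at least $-\nu_a$.

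For each remaining inversion, let $J$ be a longest dyadic interval strictly between $x$ and $x'$. Three consecutive dyadic intervals of the same length contain one of twice that length. So fewer than $2|J|$ slots separate $J$ from $x$, and likewise from $x'$. Thus $x\in J^-$ and $x'\in J^+$, and $J$ is a hub. Add $1/\kappa$ to $f^-_{Ja}$ and to $f^+_{Ja'}$, where $a$ and $a'$ are the jobs of $x$ and $x'$.

Then \eqref{eq:hub} holds with equality. A slot on one side of $J$ has at most $2|J|$ partners on the other side, so \eqref{eq:cap} holds. Finally, $y_a(f)\le y_a+(y^*_a-y_a+\nu_a)/\kappa$ for every $a$, which gives the claim.
\end{proof}

\begin{proposition}\label{prop:time}
A test can be carried out in time $S^{1+o(1)}B^{O(1)}$, in such a way that any search strategy returned is that of Lemma~\ref{lem:table}(ii) for a timetable with $O(SB)$ blocks.
\end{proposition}
\begin{proof}
Start from any timetable with $m$ blocks; it has $\ell_i(\by)\le2T$. In each round, form the hubs of the current timetable. Consider the variables with a nonzero bound in \eqref{eq:cap}, the \emph{hub rows} \eqref{eq:hub}, and the \emph{box rows}
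\begin{equation}\label{eq:box}
\ell_i(\by(f))-\ell_i(\by)-\big(v-\ell_i(\by)+h\big)/\kappa\le0,\qquad i=1,\ldots,n.
\end{equation}
Each variable occurs in one hub row and one box row, with opposite signs. After the variables are scaled to $[0,1]$, the left sides have the form required in Lemma~\ref{lem:linear}, with $N+|E|=O(mB)$. The conditions on the coefficients also hold. In particular, $w_{ij}\ge2^{-O(B^2)}$ for $j<K_i$, because $jq_i\al_i<c_0B$ and $\lambda_i/\al_i=O(B)$. Apply the lemma with $\delta=h/N$.

Suppose that it returns multipliers, and let $p_1,\ldots,p_n$ be those of the box rows. Scale all multipliers so that $p_1+\cdots+p_n=1$. Given a sequence $\xi$, take $\by^*$ from Lemma~\ref{lem:table}(i) and the corresponding move from Lemma~\ref{lem:network}(iii). For this move, the left sides of the hub rows are nonpositive, and that of box row $i$ is at most $(\ell_i(\by^*)-v)/\kappa$. The weighted sum of all left sides is positive, so
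\[
v<\sum_{i=1}^np_i\ell_i(\by^*)\le e^{2\eps}u(\bp,\xi).
\]
This holds for every $\xi$, and we return $\bp$.

Otherwise we obtain an $f$ that satisfies \eqref{eq:cap} and violates each row by at most $\delta$. At each hub, lower the $f^+_{Ja}$ by at most $\delta$ in total, so that $f$ becomes a move. There are fewer than $N$ hubs, so each box row is now violated by at most $N\delta=h$. By Lemma~\ref{lem:network}(ii), we can apply Lemma~\ref{lem:round} to $\by(f)$. The new timetable again has at most $2m+1$ blocks, and its vector $\by'$ satisfies
\[
\ell_i(\by')-v\le\Big(1-\frac1\kappa\Big)(\ell_i(\by)-v)+\frac h\kappa+h+hT\le\Big(1-\frac1\kappa\Big)(\ell_i(\by)-v)+3hT.
\]
If no hiding strategy is returned within $\lceil\kappa\ln(8T/\eps)\rceil=O(B^2)$ rounds, then by \eqref{eq:h} the final timetable has $\ell_i\le v+\eps/4+3\kappa hT\le v+\eps/2$ for all $i$. Lemma~\ref{lem:table}(ii) then gives a strategy with $\bar u(\theta)\le v+\eps$. Each round takes time $m^{1+o(1)}B^{O(1)}$, and $m=O(SB)$.
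\end{proof}

\subsection{Further Discussion on Algorithm~\ref{alg}}
Selecting the pair test when $n^2\le S$, and the timetable test otherwise, gives the bound in the abstract. The final $L$ and $U$ satisfy $e^{-2\eps}L\le v^*\le U+\eps$ in the normalized game. The value of a game with rational data can therefore be computed to relative error $2^{-k}$ in time polynomial in $k$ and the input length.

The $o(1)$ in the exponents comes only from the minimum-cost flow solver. A recent preprint \citep[Corollary~5.2]{NearLinear} gives a randomized solver with nearly linear expected running time. With that solver, our bounds become $n^2B^{O(1)}$ and $SB^{O(1)}$ in expectation. Theorem~\ref{thm:main} does not depend on it.

Our results are asymptotic, and we have not implemented the algorithm. For the small instances studied by \citet{CL}, their method may well be faster.

\section{Conclusion}\label{sec:conc}
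\citet{CL} showed that near-optimal strategies for $G$ can be found in finitely many steps. We have shown that, for rational data, they can be found in time polynomial in the input length and the number of digits of accuracy. The dependence on $n$ is at most almost quadratic, and it is almost linear unless the smallest detection probability and $\eps$ are both small.

Two questions are left open. The first is whether time $n^{1+o(1)}B^{O(1)}$ is possible for all rational data. The second is whether the algorithm of \citet{CL} itself stops after polynomially many iterations.

\begin{appendices}

\section{Proof of Proposition~\ref{prop:alt}}\label{app:flow}
We use Theorem~1.1 of \citet{Brand}. It states that an exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log U\log C$ on a network with $M$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. We need the standard dual form of this problem \citep[see][]{AHO}. Write $x_+=\max\{x,0\}$.

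\begin{lemma}\label{lem:dual}
Consider $M$ arcs $a=(i,j)$ on the nodes $\{0,\ldots,N\}$, and the problem of minimizing
\[
\sum_{i=1}^Ng_i\Delta_i+\sum_{a=(i,j)}k_a(\Delta_i-\Delta_j-c_a)_+
\]
subject to $\Delta_0=0$ and to each $\Delta_i$ lying in a given interval containing $0$. Suppose that $k_a\ge0$, that $M+N\le2^{O(B)}$, and that all data are $O(B)$-bit integers. Then an integer minimizer can be found in time $(M+N)^{1+o(1)}B^{O(1)}$.
\end{lemma}
\begin{proof}
Enforce each interval by two more terms of the same form, on arcs to and from node $0$, with coefficients exceeding $\sum|g_i|+\sum k_a$. Write $k_ax_+=\max_{0\le f_a\le k_a}f_ax$. The dual is then a feasible minimum-cost flow problem with costs $c_a$, capacities $k_a$ and net inflow $g_i$ at each node $i\neq0$. Solve it.

By complementary slackness, $\Delta$ is optimal if $\Delta_i\le c+\Delta_j$ for each residual arc $(i,j)$ of cost $c$. Join every node to a new sink at cost zero. The shortest-path distances to the sink, shifted so that $\Delta_0=0$, satisfy these inequalities. To find them, solve a second minimum-cost flow problem that sends one unit from every node to the sink along residual arcs, with capacities $N+2$. Every arc that it uses lies on a shortest path to the sink, so a graph search along those arcs yields the distances.
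\end{proof}

\paragraph{A path of minimizers.}
Write $F_i=\partial F/\partial p_i$. For $\tau>0$, let
\[
\Phi_\tau(\bp)=-F(\bp)+\tau\sum_i\big(p_i^2/2-\ln p_i\big).
\]
Concavity and homogeneity give $F(\bp)\le\sum_ip_iF_i(\mathbf 1)$. Hence $\Phi_\tau$ tends to infinity at the boundary of the positive orthant and at infinity. It is also $\tau$-strongly convex. So it has a unique minimizer $\bp^\tau$, and
\begin{equation}\label{eq:path}
F_i(\bp^\tau)=\tau(p_i^\tau-1/p_i^\tau).
\end{equation}
The derivative of $\phi_e$ in either argument is nonincreasing in the ratio of that argument to the other. Therefore, for positive vectors $\bp$ and $\bq$,
\begin{equation}\label{eq:compare}
F_i(\bp)\le F_i(\bq)\ \text{ if $i$ maximizes }p_i/q_i,\qquad F_i(\bp)\ge F_i(\bq)\ \text{ if $i$ minimizes }p_i/q_i.
\end{equation}

Choose a power of two $\tau_0=2^{O(B)}$ that is at least $1$ and at least every $|F_i(\mathbf 1)|$. By \eqref{eq:path} and \eqref{eq:compare} with $\bq=\mathbf 1$, all entries of $\bp^{\tau_0}$ lie in $[1/2,2]$.

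Next, let $\bp=\bp^{\tau/2}$ and $\bq=\bp^\tau$. If the largest ratio $p_i/q_i$ exceeded $2$, we would have $F_i(\bp)>\tau(q_i-1/(4q_i))>F_i(\bq)$. If the smallest were below $1/2$, we would have $F_i(\bp)<\tau(q_i/4-1/q_i)<F_i(\bq)$. Both contradict \eqref{eq:compare}. Thus halving $\tau$ changes each entry of $\bp^\tau$ by a factor of at most $2$.

We halve $\tau$, starting from $\tau_0$, until $\tau\le\delta/(3N)$. This takes $O(B)$ stages, and all entries of all the minimizers lie between $2^{-O(B)}$ and $2^{O(B)}$. We show next that, given $\bq$ with
\[
\bp^\tau\in Q\equiv\prod_i[q_i/3,\,3q_i],
\]
we can approximate $\bp^\tau$ to any prescribed accuracy $2^{-O(B)}$ with $O(B)$ applications of Lemma~\ref{lem:dual}. In the first stage we take $\bq=\mathbf 1$. Thereafter we take the output of the previous stage, which suffices once it is accurate to a factor $3/2$.

\paragraph{One stage.}
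The method is a form of iterative refinement \citep{AKPS}. Write $\Phi=\Phi_\tau$ and add a coordinate $p_0=1$. Then $\Phi$ is a linear function plus a sum of convex homogeneous terms $\chi_e(p_i,p_j)$. These are the functions $-\phi_e$ and, for a new pair $e=(i,0)$, the function $\tau\big(p_i^2/(2p_0)-p_0\ln(p_i/p_0)\big)$.

At the current point $\bp\in Q$, put $g_i=p_i\,\partial\Phi(\bp)/\partial p_i$ and
\[
\psi_e(d)=\chi_e(p_i(1+d),p_j)-\chi_e(p_i,p_j)-d\,p_i\,\partial_1\chi_e(p_i,p_j),\qquad d>-1.
\]
The function $\psi_e$ is convex, with $\psi_e(0)=\psi_e'(0)=0$. For a vector $\Delta$ with $\Delta_0=0$, let $I(\Delta)$ be the change in $\Phi$ when each $p_i$ is multiplied by $1+\Delta_i$. Homogeneity and Euler's identity give
\[
I(\Delta)=g\cdot\Delta+\sum_{e=(i,j)}(1+\Delta_j)\,\psi_e\Big(\frac{\Delta_i-\Delta_j}{1+\Delta_j}\Big).
\]
Define $A(\Delta)=g\cdot\Delta+\sum_e\psi_e(\Delta_i-\Delta_j)$. By convexity, $s\,\psi_e(d/s)$ is nonincreasing in $s>0$ wherever it is defined. Comparing with $s=2$ and with $s=1/2$, we get
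\begin{equation}\label{eq:sandwich}
I(\Delta)\ge2A(\Delta/2)\ \text{ if }\|\Delta\|_\infty\le\tfrac12,\qquad
I(\Delta/2)\le A(\Delta)/2\ \text{ if }\|\Delta\|_\infty\le\tfrac18.
\end{equation}

Let $\zeta$ be a small power of $1/2$, the same in all stages. Below, $\err$ denotes any quantity bounded by $\sqrt\zeta\,2^{O(B)}$, with an implied constant that does not depend on $\zeta$. By regularity, the gradient of $\Phi$ on $Q$ and the derivatives $\psi_e'$ on $[-1/2,1/2]$ are bounded by $2^{O(B)}$.

Let $\hat\psi_e$ be the continuous piecewise linear function on $[-1/4,1/4]$ that vanishes at $0$, has breakpoints $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\ldots,\pm1/4$, and on each piece has the slope of $\psi_e$ at the endpoint farther from $0$. It is convex. Comparing derivatives gives $\psi_e(d)\le\hat\psi_e(d)\le\psi_e(2d)/2+\err$. If $\hat A$ denotes $A$ with $\hat\psi_e$ in place of $\psi_e$, then
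\begin{equation}\label{eq:polygon}
A(\Delta)\le\hat A(\Delta)\le A(2\Delta)/2+\err\qquad\text{if }\|\Delta\|_\infty\le1/8.
\end{equation}

Let $\mathcal D$ be the set of $\Delta$ with $\|\Delta\|_\infty\le1/8$ and $(p_i(1+\Delta_i))_i\in Q$. Each $\hat\psi_e(d)$ is a nonnegative combination of $O(\log(1/\zeta))$ functions $(\pm d-c)_+$. Round the coefficients of these combinations, and the $g_i$, to multiples of $\zeta$ with error $O(\zeta)$, keeping the former nonnegative. Round the bounds defining $\mathcal D$ inwards to multiples of $\zeta$. After scaling, Lemma~\ref{lem:dual} gives a point $\hat\Delta\in\mathcal D$ that minimizes $\hat A$ over $\mathcal D$ to within $\err$.

Let $\gap=\Phi(\bp)-\Phi(\bp^\tau)$ and $\Delta_i^*=(p_i^\tau/p_i-1)/16$. Both $\bp$ and $\bp^\tau$ are in $Q$, so $\|\Delta^*\|_\infty\le1/2$ and $\Delta^*/4\in\mathcal D$. Convexity gives $I(\Delta^*)\le-\gap/16$. By \eqref{eq:sandwich} and \eqref{eq:polygon},
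\[
I(\hat\Delta/2)\le\tfrac12\hat A(\hat\Delta)\le\tfrac12\hat A(\Delta^*/4)+\err\le\tfrac14A(\Delta^*/2)+\err\le\tfrac18I(\Delta^*)+\err\le-\frac{\gap}{128}+\err.
\]
Replace each $p_i$ by $p_i(1+\hat\Delta_i/2)$, rounded towards $p_i$ to a multiple of $\zeta$. The old $p_i$ is itself such a multiple, so the new point lies in $Q$. Its gap is at most $(127/128)\,\gap+\err$.

The gap at the starting point $\bq$ is at most $2^{O(B)}$. Hence, for a sufficiently small $\zeta=2^{-O(B)}$, the gap falls below any prescribed $2^{-O(B)}$ in $O(B)$ steps. Strong convexity gives $\|\bp-\bp^\tau\|_2^2\le2\,\gap/\tau$, as required.

\paragraph{The final stage.}
Let $\tau\le\delta/(3N)$ be the last value. By \eqref{eq:path} and the Lipschitz bounds, an accuracy of $2^{-O(B)}$ suffices to ensure that
\[
|F_i(\bp)-\tau(p_i-1/p_i)|\le\tau\qquad\text{for all }i.
\]
If every $p_i\le2N$, then $F_i(\bp)\le(2N+1)\tau\le\delta$, which is (b). Otherwise, Euler's identity gives
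\[
F(\bp)=\sum_ip_iF_i(\bp)\ge\tau\sum_i\big((p_i-\tfrac12)^2-\tfrac54\big)\ge\tau\big((2N-\tfrac12)^2-\tfrac54N\big)>0,
\]
which is (a). In total we apply Lemma~\ref{lem:dual} $O(B^2)$ times, each time with $O((N+|E|)B)$ arcs whose data take time $B^{O(1)}$ each to compute. This proves Proposition~\ref{prop:alt}. \qed

\section{Evaluating the Payoff Series}\label{app:euclid}
The recursion below is a folklore extension of Euclid's algorithm to products taken along a digital line.

\begin{lemma}\label{lem:euclid}
The number $Z_{ij}(c)$ in \eqref{eq:Z} is accessible for every integer $c$ with $O(B)$ bits.
\end{lemma}
\begin{proof}
Write $\rho=\rho_i$, $P=d_i$ and $Q=d_j$, and let $2^{-g}$ be the required accuracy. Let $k_0$ be the least $k\ge0$ with $c+kP\ge1$, and write $c+k_0P-1=q_0Q+R$ with $0\le R<Q$. Counting the values of $l$ for each $k$ gives
\[
Z_{ij}(c)=\rho^{k_0}\Big(\frac{q_0+1}{1-\rho}+\sum_{k\ge1}\rho^ky_k\Big),\qquad y_k\equiv\Big\lfloor\frac{Pk+R}Q\Big\rfloor.
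\]
Only the last sum needs attention. Since $y_k\le Pk$ and $1-\rho\ge2^{-b}$, it is at most $2^{O(B)}$ and may be truncated after $K=(g+1)2^{O(B)}$ terms.

Define nonnegative $3\times3$ matrices $X$ and $Y$ by their action on row vectors:
\[
(w,z,s)X=(\rho w,\rho z,s+z),\qquad(w,z,s)Y=(w,z+w,s).
\]
Let
\[
W(P,Q,R,K;X,Y)\equiv\prod_{k=1}^K\big(Y^{y_k-y_{k-1}}X\big),
\]
with the factors ordered from left to right. By induction, the first $k$ factors take $(\rho,0,0)$ to $(\rho^{k+1},\rho^{k+1}y_k,\sum_{k'\le k}\rho^{k'}y_{k'})$. So it suffices to compute $W$.

The following identities hold for arbitrary square matrices $X$ and $Y$ of equal size. If $y_K=0$, then $W=X^K$. Otherwise, if $P\ge Q$, then
\[
W=W\big(P\bmod Q,\,Q,\,R,\,K;\ Y^{\lfloor P/Q\rfloor}X,\ Y\big).
\]
In the remaining case, $0<P<Q$ and $1\le K'\equiv y_K\le K$. The $l$th factor $Y$ is preceded by $x_l\equiv\lfloor(Ql-R-1)/P\rfloor$ factors $X$, because $y_k<l$ exactly when $k\le x_l$. Hence
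\[
W=X^{x_1}\,Y\ W\big(Q,\,P,\,(Q-R-1)\bmod P,\,K'-1;\ Y,\ X\big)\ X^{K-x_{K'}}.
\]
The pair $(P,Q)$ follows Euclid's algorithm, so the recursion has depth $O(B)$. With repeated squaring, each level uses $O(B+\log K)$ matrix products.

Carry out these products in floating point with $f$ significant bits. All entries are nonnegative, so there is no cancellation. By induction, a computed matrix that stands for a product of $\Lambda$ of the original factors is entrywise correct to within a factor $(1\pm2^{-f})^{O(\Lambda)}$. Here $\Lambda\le K+y_K\le(g+1)2^{O(B)}$. Thus $f=O(B+g)$ suffices, and the exponents also have $O(B+g)$ bits.
\end{proof}

\end{appendices}

\end{document}
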